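\documentclass{article}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A One-Step Proof that Magnetization and Overlap Have the Same
Distribution on the Nishimori Line of the $\pm J$ Ising Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a one-step proof of the theorem of Nishimori and Sherrington for the
$\pm J$ Ising model on any finite lattice. After the disorder average, the
magnetization at any temperature is distributed as the overlap between a
replica at that temperature and a replica at the Nishimori temperature.
The proof is an involution which exchanges the two quantities and preserves
the joint probability of bonds and replicas term by term.
It needs no sum over gauges and no second ensemble of bonds.
For nearest-neighbour cubes in $\mathbb Z^d$ with boundary spins fixed up,
the same involution leads to a proof that both distributions tend to a single
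delta function at every positive-temperature point of the Nishimori line.
\end{abstract}

\section*{Introduction}

Whether replica symmetry can be broken inside the ferromagnetic phase of a
spin glass is a question on which few exact statements are available outside
mean-field theory. One of them is due to Nishimori and Sherrington \cite{NS}.
They proved for the $\pm J$ Ising model that the averaged distribution of
magnetization equals that of the overlap of two replicas, provided that one
replica is held at the Nishimori temperature. On the Nishimori line, therefore,
the overlap can have no more structure than the magnetization.

The known proofs are not long, but they reach the result indirectly, by summing
over a gauge variable and identifying the distribution of bonds which results.
We show here that this calculation can be omitted. The two sides of the identity
are sums of the same terms, and a single substitution matches the terms one to
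one. The argument covers every finite lattice, every range of interaction,
every temperature and every concentration of ferromagnetic bonds.

To pass from the identity to absence of replica symmetry breaking (RSB), one
must know that the magnetization has at most two peaks in the thermodynamic
limit. This is taken as an established fact in \cite{NS}. As a supplement, on
which the main proof does not depend, we derive it on the Nishimori line for
nearest-neighbour cubes with aligned boundary spins.

\section*{Gauge symmetry and earlier derivations}

Take any finite graph with $N$ sites and $N_B$ bonds $\langle ij\rangle$, and let
\begin{equation}
  H=-J\sum_{\langle ij\rangle}\tau_{ij}S_iS_j,\qquad S_i=\pm1 .
\end{equation}
The signs $\tau_{ij}$ are independent, and each is $+1$ with probability $p$.
Put $K=\beta J$ and $e^{2K_p}=p/(1-p)$, so that the value $\tau_{ij}$ has
probability $e^{K_p\tau_{ij}}/(2\cosh K_p)$. The Nishimori line is $K=K_p$.
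We write $\langle\cdots\rangle$ for thermal averages and $[\cdots]$ for the
average over $\tau$.

For a spin configuration $\sigma$, define
$\tau^\sigma_{ij}=\tau_{ij}\sigma_i\sigma_j$ and $(S\sigma)_i=S_i\sigma_i$.
The gauge transformation $(\tau,S)\to(\tau^\sigma,S\sigma)$ preserves each
product $\tau_{ij}S_iS_j$. Since $S\to S\sigma$ permutes the spin
configurations, it also preserves the partition function:
\begin{equation}
  Z_K(\tau)\equiv\sum_S e^{K\sum\tau_{ij}S_iS_j}=Z_K(\tau^\sigma).
  \label{Z}
\end{equation}
Nothing else from the gauge theory \cite{N81} will be used.

The identity of \cite{NS} has been reached along three routes.
The original one (see also \cite{GNS}) transforms the magnetization
distribution by a fixed $\sigma$, averages over the $2^N$ choices of $\sigma$,
and inserts $Z_{K_p}/Z_{K_p}$. The outcome is an overlap distribution for bonds
weighted in proportion to $Z_{K_p}(\tau)$. A second gauge average identifies it
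with the overlap distribution for independent bonds.

The Bayesian route \cite{Iba,ZK} obtains the same reweighted bonds by planting
a random signal. One computes the posterior, replaces the signal by a posterior
sample, and uses gauge transformations to bring both sides back to the $\pm J$
model.

The third route is the closest to ours. Oshima, Arai and Hukushima \cite{OAH}
and Nishimori \cite{N26}, studying correlated disorder, gauge transform the
bonds by an equilibrium configuration and note that the new magnetization is
the old overlap. They find the law of the new bonds by summing over that
configuration. When it is drawn at $K_p$, two partition functions cancel and
the independent bonds are recovered, which gives the identity
(Secs.~II\,D and IV\,B of \cite{N26}).

The use of a replica as the gauge is thus not new. It also serves as a change
of variables at $p=1/2$ in \cite{Pei}. Moreover, multiplication of the other
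replicas by a chosen one is a known symmetry of the replicated,
disorder-averaged Hamiltonian on the Nishimori line \cite{LH,GRL,WDN}.
Our observation is that this operation, applied to the bonds as well, is a
symmetry of the exact quenched two-temperature weight before anything has been
summed. The theorem can then be read off from that weight.

\section*{Magnetization and overlap}

\subsection*{Statement of the result and its consequences}

Let $m(S)=N^{-1}\sum_iS_i$. The overlap of $S$ and $\sigma$ is then
$m(S\sigma)$. The two distributions to be compared are
\begin{align}
  P_m(x;K)&=\bigl[\langle\delta(x-m(S))\rangle_K\bigr],\\
  P_q(x;K_1,K_2)&=\bigl[\langle\delta(x-m(S\sigma))\rangle_{K_1,K_2}\bigr].
\end{align}
In the second line $S$ and $\sigma$ are independent equilibrium configurations
for the same bonds, with couplings $K_1$ and $K_2$.

\medskip
\noindent\textbf{Theorem} \cite{NS}\textbf{.}
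\emph{On every finite graph, for all $x$, $K$ and $K_p$,}
\begin{equation}
  P_m(x;K)=P_q(x;K,K_p).
  \label{main}
\end{equation}

It is enough to treat finite $K$ and $K_p$. Zero temperature and $p=0,1$
follow by taking limits in finite sums.

Write $P_q(x;K)=P_q(x;K,K)$ for the usual distribution of the spin glass order
parameter. On the Nishimori line, (\ref{main}) becomes
\begin{equation}
  P_m(x;K_p)=P_q(x;K_p).
  \label{NL}
\end{equation}
We may also differentiate (\ref{main}) at finite $N$. As $P_q(x;K_1,K_2)$ is
symmetric in $K_1$ and $K_2$, the chain rule gives, at $K=K_p$,
\begin{equation}
  \partial_KP_q(x;K)=2\,\partial_KP_m(x;K),\qquad
  \partial_{K_p}P_q(x;K)=(\partial_{K_p}-\partial_K)P_m(x;K).
\end{equation}
These relations underlie the argument of \cite{NS} on the slope of the
de Almeida--Thouless line. That argument needs further assumptions about the
thermodynamic limit, which we do not examine.

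Equation (\ref{NL}) excludes RSB, in the sense of an overlap distribution other
than peaks at $\pm q$, whenever the limit of $P_m$ has that simple form.
Some condition on the lattice is needed for the latter: two uncoupled copies of
a system with peaks at $\pm m\neq0$ have a third peak at zero.
In the following standard setting it can be proved.

\medskip
\noindent\textbf{Supplement.}
\emph{Let $d\ge1$, $1/2\le p<1$ and $K=K_p$. Consider the nearest-neighbour
model in $B_L=\{-L,\dots,L\}^d$, with all outside spins fixed to $+1$ and all
bonds touching $B_L$ random. Measure magnetization and overlap in $B_L$.
There is a number $m_*=m_*(p,d)\in[0,1]$ such that $P_m(x;K_p)$ and
$P_q(x;K_p)$ converge weakly to $\delta(x-m_*)$ as $L\to\infty$.}
\medskip

If the outside spins are instead allowed to flip together, each replica is
multiplied by an independent fair sign. The common limit is then
$\frac12\delta(x-m_*)+\frac12\delta(x+m_*)$, the form described in \cite{NS}.

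\subsection*{Proof of the theorem}

Draw the bonds $\tau$, a replica $\sigma$ at coupling $K_p$, and a replica $S$
at coupling $K$. By definition, $m(S)$ has distribution $P_m(x;K)$ and
$m(S\sigma)$ has distribution $P_q(x;K,K_p)$. The probability of the triple is
the product of the bond weight and the two Boltzmann weights,
\begin{equation}
  W(\tau,\sigma,S)=
  \frac{\exp\sum_{\langle ij\rangle}
   \bigl(K_p\,\tau_{ij}+K_p\,\tau_{ij}\sigma_i\sigma_j+K\,\tau_{ij}S_iS_j\bigr)}
  {(2\cosh K_p)^{N_B}\,Z_{K_p}(\tau)\,Z_K(\tau)} .
  \label{W}
\end{equation}
The map
\begin{equation}
  (\tau,\sigma,S)\longmapsto(\tau^\sigma,\sigma,S\sigma)
  \label{map}
\end{equation}
is its own inverse. It exchanges the first two terms in the exponent, and it
fixes the third term and, by (\ref{Z}), the denominator. Hence it preserves $W$.
Since it exchanges $m(S)$ and $m(S\sigma)$, these have the same distribution.
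\hfill$\square$

\subsection*{Proof of the supplement}

The proof just given shows that the whole configurations $S$ and $S\sigma$ have
the same distribution. It applies unchanged when $S$ is fixed to $+1$ outside a
set $\Lambda$ and $\sigma$ is fixed to $+1$ outside a subset
$\Delta\subset\Lambda$. Indeed, multiplication by $\sigma$ permutes the allowed
configurations of either replica, so that (\ref{map}) is well defined and both
partition functions satisfy (\ref{Z}).

For finite $\Lambda\subset\mathbb Z^d$, let $\langle\cdots\rangle_\Lambda$ be the
thermal average at $K=K_p$ with all spins outside $\Lambda$ fixed to $+1$.
It depends only on the bonds touching $\Lambda$.
Given $A\subset\Delta\subset\Lambda$, put
$a=\langle\prod_{i\in A}S_i\rangle_\Lambda$ and
$b=\langle\prod_{i\in A}S_i\rangle_\Delta$.
The products $\prod_{i\in A}S_i$ and $\prod_{i\in A}S_i\sigma_i$ have the same
mean, and the replicas are independent for given bonds, so $[a]=[ab]$.
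Taking equal regions for the two replicas gives likewise $[a]=[a^2]$ and
$[b]=[b^2]$. It follows that $[b]-[a]=[(b-a)^2]$, and therefore
\begin{equation}
  0\le[a]\le[b].
  \label{mono}
\end{equation}
Griffiths inequalities of this kind on the Nishimori line are due to Morita,
Nishimori and Contucci \cite{MNC} and to Kitatani \cite{Kit}. We now use
(\ref{mono}) as in the classical treatment of the plus state of a ferromagnet.

By (\ref{mono}), the sequence $m_r=[\langle S_0\rangle_{B_r}]$ is non-increasing
and has a limit $m_*\in[0,1]$. For $i\in B_L$ we have $B_L\subset i+B_{2L}$.
Hence (\ref{mono}) and translation invariance give
\begin{equation}
  [\langle S_i\rangle_{B_L}]\ge m_{2L}\ge m_* .
  \label{lower}
\end{equation}
Next fix $r$, and take $i,j\in B_{L-r}$ with $\|i-j\|_\infty>2r+1$.
The cubes $i+B_r$ and $j+B_r$ lie in $B_L$, and no bond touches both.
If $\Delta$ is their union, then
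$\langle S_iS_j\rangle_\Delta=\langle S_i\rangle_{i+B_r}\langle S_j\rangle_{j+B_r}$,
and the two factors depend on disjoint sets of bonds. Thus (\ref{mono}) gives
\begin{equation}
  [\langle S_iS_j\rangle_{B_L}]\le m_r^2 .
  \label{upper}
\end{equation}
The remaining pairs $(i,j)$ form a vanishing fraction of $B_L\times B_L$ as
$L\to\infty$, and their correlations are at most $1$. Expanding the square and
using (\ref{lower}), (\ref{upper}) and $m_*\ge0$, we find
\begin{equation}
  \limsup_{L\to\infty}\,\bigl[\langle(m(S)-m_*)^2\rangle_{B_L}\bigr]
  \le m_r^2-m_*^2 .
\end{equation}
The right-hand side tends to zero as $r\to\infty$. This proves the assertion
for $P_m$. It holds for $P_q$ because $S$ and $S\sigma$ have the same
distribution. \hfill$\square$

\section*{Conclusion}

On any finite lattice, the weight of the $\pm J$ bonds and the Boltzmann factor
of a replica at the Nishimori temperature trade places when that replica is
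used as the gauge. This one fact proves the identity of Nishimori and
Sherrington for all temperatures and concentrations. For nearest-neighbour
cubes with aligned boundary spins it also yields the simple form of the
magnetization distribution on the Nishimori line, and with it the absence of
RSB there. For free or periodic boundaries the identity holds equally, while
that simple form remains an input, as it is in \cite{NS}.

\end{document}
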